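\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\m}{\mathfrak{m}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bconv}{bconv}
\DeclareMathOperator{\rint}{rint}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}

\title[Newton diagrams, mediated sets and sums of squares]
{Newton diagrams, mediated sets and sums of squares of power series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a necessary and a sufficient condition for a real power series to be a sum of squares. They differ only in whether a finite matrix is semidefinite or definite. This yields the optimal form of a theorem of Sekiguchi on Newton diagrams. Under a hypothesis on the individual faces of the diagram $\Gamma\subset\R^n$, we also show that the terms up to $(n+1)\Gamma$ decide the question, and that the linear growth in $n$ is necessary.
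\end{abstract}

\maketitle

\section{Introduction}

Let $\sum\R[x]^2$ and $\Sigma=\sum\R[[x]]^2$ be the cones of sums of squares of polynomials and of formal power series in $x=(x_1,\dots,x_n)$. Membership in $\Sigma$, or in a quadratic module of $\R[[x]]$, is the local part of the question whether the problem
\[
 \mathrm{(POP)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\ge0\ (1\le i\le l),\quad h_j(x)=0\ (1\le j\le m)
\]
has an exact sum of squares certificate. Under the classical second order conditions, the local certificate comes from a positive definite Hessian \cite{Mar,N}.

For degenerate minima, Vasil'ev \cite{V} gave optimality conditions in terms of the Newton diagram $\Gamma$ of $f$. Sekiguchi \cite{S} studied their analogues for $\Sigma$, using the conditions
\begin{align*}
 (*)\quad & f_\gamma\in\rint\Big(\sum\R[x]^2_{\frac12\gamma}\Big)\ \text{ for all maximal faces $\gamma$ of $\Gamma$},\\
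 (**)\quad & f_\Gamma\in\rint\Big(\sum\R[x]^2_{\frac12\Gamma}\Big).
\end{align*}
His main result \cite[Theorem 4.12]{S} gives $f\in\Sigma$ when $(**)$ holds and the odd or negative terms above $\Gamma$ have exponents in certain bisectional convex hulls. The journal version assumed $(*)$ in place of $(**)$, and was corrected after a counterexample of Schulze. We improve the corrected theorem as follows.

\begin{enumerate}
\item We define \emph{reduced Gram matrices} of an arbitrary $f\in\R[[x]]$. A positive semidefinite one is necessary for $f\in\Sigma$, and a positive definite one is sufficient. In the definite case we find exactly which terms can be added with arbitrary coefficients (Theorems \ref{thm:nec} and \ref{thm:main}). This contains Sekiguchi's theorem and replaces his hulls by the largest possible set (Corollary \ref{cor:seki}).
\item We characterize the diagrams for which $(**)$ alone implies $f\in\Sigma$ (Proposition \ref{prop:sat}). All diagrams with vertices in $2k\Z^n$ have this property if and only if $k\ge n-1$ (Theorem \ref{thm:dil}).
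\item Under a hypothesis weaker than $(*)$, and with no restriction on the higher terms, $f\in\Sigma$ if and only if $f$ is a sum of squares modulo the terms above $(n+1)\Gamma$. The factor is optimal up to a constant (Theorems \ref{thm:det} and \ref{thm:lower}).
\item We characterize the diagrams for which $(*)$ alone implies $f\in\Sigma$ (Theorem \ref{thm:faces}).
\end{enumerate}

Scheiderer \cite{Sch} proved that positive semidefinite series lie in $\Sigma$ for $n\le2$, and Benoist \cite[Lemma 2.2]{B} deduced the same when the Hessian has corank at most two. At an isolated real zero, \cite[Theorem 2.5]{Sch} reduces the problem to a jet whose order depends on $f$. See also Schulze's thesis \cite{Schu} on locally nonnegative polynomials.

Our main tool is an infinite version of Reznick's mediated sets \cite{R89}, which decide when agiforms and nonnegative circuit polynomials \cite{IdW} lie in $\sum\R[x]^2$. We combine it with order units in ideals, as in \cite{BSS}. The rounding argument behind (2) is that of Powers and Reznick \cite{PR}. The lower bound in (3) uses a theorem of Grigoriev \cite{Gr} and Schoenebeck \cite{Sco}. Result (4) builds on chordal matrix completion \cite{GJSW}, whose relation to sums of squares on reducible varieties is developed in \cite{BSV}.

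\section{Preliminaries}

We order $\R^n$ coordinatewise. For $S\subset\Z_+^n$, the set $\min S$ of minimal elements is finite by Dickson's lemma. We call $S$ an \emph{upper set} if $S+\Z_+^n=S$. For $f=\sum f_\alpha x^\alpha$ and $S\subset\R^n$, let $f_S$ be the sum of the terms with exponents in $S$. Let $\R[x]_S$ and $\R[[x]]_S$ consist of the $f$ with $f=f_S$. If $S$ is an upper set, $\R[[x]]_S$ is the ideal generated by the $x^a$ with $a\in\min S$. The maximal ideal of $\R[[x]]$ is $\m$.

For $0\ne f\in\m$, the \emph{Newton polyhedron} is $P=\conv(\supp f)+\R_+^n$. Its compact faces are called the \emph{faces of the Newton diagram} $\Gamma$, which is their union. Each of them minimizes on $P$ a linear form with positive coefficients. Moreover $\Gamma$ is the set of minimal points of $P$, and $P=\Gamma+\R_+^n$. We call $\Gamma$ \emph{even} if its vertices lie in $2\Z^n$. Put
\[
 \Gamma^+=(P\setminus\Gamma)\cap\Z^n,\qquad \Lambda_S=\tfrac12S\cap\Z^n,\qquad p_\Gamma=\sum_{a\in\Lambda_\Gamma}x^{2a}.
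\]
For every face $\gamma$,
\begin{equation}\label{eq:face}
 a,b\in\tfrac12P,\ \ a+b\in\gamma\quad\Longrightarrow\quad a,b\in\tfrac12\gamma.
\end{equation}
Hence $(\sum g_i^2)_\gamma=\sum(g_i)_{\frac12\gamma}^2$ if the $g_i$ are supported in $\frac12P$. Lowest weight parts of squares cannot cancel. Therefore the Newton polyhedron of $\sum g_i^2$ is twice the one spanned by $\bigcup\supp g_i$, and likewise for Newton polytopes of polynomials \cite{R78}.

For a symmetric matrix $G$ indexed by a finite subset of $\Z_+^n$, put $q_G=\sum G_{ab}x^{a+b}$. Linear maps preserve relative interiors. So $(**)$ says that $f_\Gamma=q_H$ for a positive definite $H$ indexed by $\Lambda_\Gamma$. Condition $(*)$ says the same of each $f_\gamma$ and $\Lambda_\gamma$, and it follows from $(**)$ by \eqref{eq:face}.

\begin{lemma}\label{lem:proper}
Let $S\subset\Z_+^n$ be finite, and let $E$ contain $2a$ for all $a\in S$. There is $K>0$ with $\|G\|\le K\|(q_G)_E\|$ for all positive semidefinite $G$ indexed by $S$. In particular, these $(q_G)_E$ form a closed cone.
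\end{lemma}
\begin{proof}
If $G\neq0$, let $a$ be lexicographically least with $G_{aa}>0$. Rows with zero diagonal entry vanish, so the coefficient of $x^{2a}$ in $q_G$ is $G_{aa}$. Thus $(q_G)_E\ne0$, and the bound follows by compactness of the unit sphere.
\end{proof}

Write $g\preceq h$ if $h-g\in\Sigma$. A series with positive constant term is a square, so $x^{2b}\preceq x^{2a}$ whenever $a\le b$. For $u\in\Sigma$ define
\begin{align*}
 O(u)&=\{h\mid \pm h\preceq Ku\text{ for some }K>0\},\\
 o(u)&=\{h\mid \pm h\preceq\epsilon u\text{ for all }\epsilon>0\}.
\end{align*}

\begin{lemma}\label{lem:order}
The sets $O(u)$ and $o(u)$ are ideals, and $\m\,O(u)\subset o(u)$. If $g^2\in O(u)$ and $h^2\in o(u)$, then $gh\in o(u)$.
\end{lemma}
\begin{proof}
Both sets are vector spaces. If $\pm h\preceq Ku$, $g\in\m$ and $\delta>0$, then
\[
 2(\delta Ku\pm gh)=(\delta+g)(Ku\pm h)+(\delta-g)(Ku\mp h)\in\Sigma .
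\]
This proves the first sentence. The second follows from $\pm2gh\preceq\delta g^2+\delta^{-1}h^2$.
\end{proof}

\begin{definition}
Let $A\subset\Z_+^n$. A possibly infinite set $S\subset\Z_+^n$ is \emph{$A$-mediated} if each point of $S\setminus A$ is the midpoint of two distinct points of $S$. The union $B=B(A)$ of all such sets is the largest one.

Write $b\to b'$ if $b$, $b'$ and $2b-b'$ all lie in $B$. Say that $b$ \emph{leads to} $b'$ if a chain of arrows goes from $b$ to $b'$. The \emph{core} $C=C(A)$ consists of the points of $B$ which lead only to points of $\min B$. The \emph{free set} is
\[
 F=F(A)=B+(B\setminus C).
\]
\end{definition}

\begin{lemma}\label{lem:med}
\begin{enumerate}
\item $B$ is an upper set. It contains $A$ and all integral midpoints of its points.
\item $C$ is finite, $F$ is an upper set, and $2c\notin F$ for $c\in C$.
\item If $\min A\subset[0,d]^n$ with $d\in\Z_+$, then $\min B\subset[0,d]^n$.
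\item If $A\subset\frac12P$ for a Newton polyhedron $P$ with diagram $\Gamma$, then $B\subset\frac12P$, $B\cap\Lambda_\Gamma\subset C$ and $F\subset\Gamma^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) follows from maximality, as $b+e$ is the midpoint of $b$ and $b+2e$.

(2) Since $b\to b$, we have $C\subset\min B$. The set $F$ is upper because $B$ is. If $2c=b+b'$ with $b,b'\in B$, then $c\to b$ and $c\to b'$, so $b,b'\in C$.

(3) Let $\tau(b)_i=\min(b_i,d)$. Given $s\in\tau(B)\setminus A$, take the lexicographically least $b\in B$ with $\tau(b)=s$. Then $b\notin\min A$, so $2b=b'+b''$ with $b',b''\in B$ and $b'$ lexicographically smaller than $b$. Hence $\tau(b')\ne s$, and $\tau(b')+\tau(b'')\le2s$ by concavity. Thus $\tau(B)+\Z_+^n$ is $A$-mediated, and $\tau(B)\subset B$.

(4) A vertex of $\conv B=\conv(\min B)+\R_+^n$ is not a proper midpoint, so it lies in $A$. Hence $B\subset\frac12P$. By \eqref{eq:face}, a point of $B\cap\frac12\gamma$ leads only to points of $\frac12\gamma$, and these are minimal. A second use of \eqref{eq:face} gives $F\cap\Gamma=\emptyset$.
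\end{proof}

The proof of (3) shows how to compute $B$. Start with $T=[0,d]^n\cap\Z^n$. Repeatedly delete a point $b\notin A$ for which there are no $b',b''\in T$ with $b'\ne b$ and $b'+b''\le2b$. At the end, $B=T+\Z_+^n$. The core is then found by a search in the finite set $\min B$.

\section{Necessary condition}

The necessary conditions of \cite[Theorem 1.5]{V} and \cite[Theorem 3.2]{S} concern one face at a time. The condition below links the faces, and also involves terms above the diagram.

For $f\in\R[[x]]$, let $A(f)=\{a\in\Z_+^n\mid f_{2a}>0\}$, and let $B(f)$, $C(f)$, $F(f)$ be the sets attached to $A(f)$. A \emph{reduced Gram matrix} of $f$ is a symmetric matrix $G$ indexed by $C(f)$ such that
\[
 \supp(f-q_G)\subset F(f).
\]
For instance, let $f\in\m^2$ and let every $x_i^2$ have a positive coefficient. Then $C(f)$ is the canonical basis $\{e_i\}$, the set $F(f)$ consists of the exponents of degree at least three, and $2G$ is the Hessian.

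\begin{thm}\label{thm:nec}
Let $f=\sum g_i^2$ in $\R[[x]]$ and $A\supset A(f)$. Then all $g_i$ are supported in $B(A)$, and $\supp(f-q_G)\subset F(A)$ for a positive semidefinite $G$ indexed by $C(A)$. In particular, every $f\in\Sigma$ has a positive semidefinite reduced Gram matrix.
\end{thm}
\begin{proof}
The first step is the usual argument for polynomials \cite{R89,KKW}. Let $S=\bigcup\supp g_i$. If $b\in S$ is not the midpoint of two distinct points of $S$, then $f_{2b}=\sum(g_i)_b^2>0$, so $b\in A$. Hence $S$ is $A$-mediated and $S\subset B$. Now $g_i-(g_i)_C$ is supported in $B\setminus C$, so $f-\sum(g_i)_C^2$ is supported in $F$.
\end{proof}

\begin{example}
Schulze's polynomial, reported in \cite{S}, is
\[
 x^2y^2z^2+2x^8+3y^{10}+4z^{14}+4x^4z^7+6y^5z^7 .
\]
Any two of $(4,0,0)$, $(0,5,0)$, $(0,0,7)$ span an edge of $\frac12\Gamma$ without further lattice points. By Lemma \ref{lem:med}(4), every reduced Gram matrix has the principal submatrix with rows $(2,0,2)$, $(0,3,3)$, $(2,3,4)$. Its determinant is $-6$, so the polynomial is not in $\Sigma$.
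\end{example}

\section{Sufficient condition}

We first recall the result to be improved. By \cite[Proposition 4.9]{S}, the bisectional convex hull $\bconv\Delta_E(f_\gamma)$ consists of the lattice points
\begin{equation}\label{eq:bconv}
 \alpha=\sum_{k=1}^N2^{-k}\beta^k+2^{-N}\beta^{N+1},
\end{equation}
where $N\geq1$ and each $\beta^k$ is even and greater than or equal to some even exponent of $f_\gamma$. Let $S(f)$ be the set of $\alpha\in\supp f\setminus\Gamma$ such that $\alpha$ is not even or $f_\alpha<0$.

\begin{thm}[Sekiguchi]\label{thm:seki}
Let $f\in\R[x]$ with $f(0)=0$ have an even diagram and satisfy $(**)$. If $S(f)\cap(\gamma+\R_+^n)\subset\bconv\Delta_E(f_\gamma)$ for all maximal faces $\gamma$, then $f\in\Sigma$.
\end{thm}

\subsection{General Newton diagrams}

\begin{thm}\label{thm:main}
Let $f\in\R[[x]]$ and $u=\sum_{a\in\min A(f)}x^{2a}$. The following are equivalent.
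\begin{enumerate}
\item $f$ has a positive definite reduced Gram matrix.
\item $f-\epsilon u\in\Sigma$ for some $\epsilon>0$.
\end{enumerate}
If they hold, then $f\in\Sigma$, and for every $h\in\R[[x]]$,
\[
 f+th\in\Sigma\ \text{ for all }t\in\R\quad\Longleftrightarrow\quad\supp h\subset F(f).
\]
\end{thm}

For a polynomial, (1) is a finite semidefinite feasibility problem. By (2), it is implied by any sufficient condition that is stable under small changes of finitely many nonzero coefficients. The proof rests on the following lemma.

\begin{lemma}\label{lem:key}
Let $A\subset\Z_+^n$ and $u=\sum_{a\in\min A}x^{2a}$. Then $x^{2b}\in O(u)$ for all $b\in B(A)$, and $\R[[x]]_{F(A)}\subset o(u)$.
\end{lemma}
\begin{proof}
Let $D=\min B$, so that $D\cap A\subset\min A$. For $b\in D\setminus A$, write $2b=b'+b''$ with $b',b''\in B$ and $b'$ lexicographically smaller than $b$. Choose $d',d''\in D$ with $d'\le b'$ and $d''\le b''$. Then
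\begin{equation}\label{eq:step}
 x^{2b}\preceq\tfrac12\big(x^{2b'}+x^{2b''}\big)\preceq\tfrac12\big(x^{2d'}+x^{2d''}\big).
\end{equation}
Consider the Markov chain on $D$ which stops on $D\cap A$, and otherwise moves from $b$ to $d'$ or $d''$ with probability $\frac12$ each. Since $d'$ is lexicographically smaller than $b$, the chain can reach $D\cap A$ from every state. So its transition matrix $T$ on $D\setminus A$ has spectral radius less than one, and $(I-T)^{-1}=\sum_jT^j$ has nonnegative entries. Let $y=(x^{2b})_{b\in D\setminus A}$. By \eqref{eq:step}, each entry of $(I-T)y$ is $\preceq u$. Multiplying by $(I-T)^{-1}$, we get $x^{2b}\in O(u)$ for $b\in D$, and hence for $b\in B$.

If $b\in B$ is not minimal, then $x^{2b}\in\m\,O(u)\subset o(u)$. If $b\to b'$ and $x^{2b'}\in o(u)$, then $x^{2b}=x^{2b-b'}x^{b'}\in o(u)$ by Lemma \ref{lem:order}. Thus $x^{2b}\in o(u)$ for all $b\in B\setminus C$. By the same lemma, $o(u)$ contains the monomials generating $\R[[x]]_F$.
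\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (1), and choose $\epsilon>0$ with $G-2\epsilon I$ positive semidefinite. Write $u=u'+u''$, where $u'$ collects the $x^{2a}$ with $a\in C$. Then $u''$ is supported in $F$, and
\[
 f-\epsilon u=(q_G-2\epsilon u')+\big(\epsilon u+(f-q_G-2\epsilon u'')\big).
\]
The first summand is a sum of squares, and so is the second by Lemma \ref{lem:key}.

Assume (2). By Lemma \ref{lem:key}, $f'=f-\delta\sum_{c\in C}x^{2c}\in\Sigma$ for some $\delta>0$. Theorem \ref{thm:nec}, applied to $f'$ and $A=A(f)$, gives a positive semidefinite $G'$. Then $G=G'+\delta I$ proves (1).

If $\supp h\subset F$, then $th\in o(u)$, so $f+th\in\Sigma$. Conversely, let $f+th\in\Sigma$ for all $t$. Adding representations of $f+th$ and $f-th$ gives one of $2f$. By Theorem \ref{thm:nec}, all the series being squared are supported in $B$. Put $E=\Z_+^n\setminus F$. Truncating these series to $C$, we get positive semidefinite matrices $G_\pm(t)$ indexed by $C$ with
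\[
 (f\pm th)_E=(q_{G_\pm(t)})_E .
\]
By Lemmas \ref{lem:proper} and \ref{lem:med}(2), $G_+(t)+G_-(t)$ is bounded independently of $t$. Hence so is $G_+(t)$, which forces $h_E=0$.
\end{proof}

\begin{cor}\label{cor:seki}
Let $f\in\R[x]$ with $f(0)=0$ have an even diagram and satisfy $(**)$.
\begin{enumerate}
\item If $S(f)\subset F(f)$, then $f\in\Sigma$.
\item If $S(f)\not\subset F(f)$, then some polynomial obtained from $f$ by changing only the coefficients at $S(f)$ is not in $\Sigma$.
\item The last hypothesis of Theorem \ref{thm:seki} implies $S(f)\subset F(f)$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $g=f-f_{S(f)}$, so $A(g)=A(f)$. This is $f_\Gamma$ plus positive even terms, and $\epsilon p_\Gamma\preceq f_\Gamma$ for some $\epsilon>0$ by $(**)$. Thus $g$ satisfies condition (2) of Theorem \ref{thm:main}, which gives the first two assertions. Since $\epsilon p_\Gamma\preceq g$, Theorem \ref{thm:nec} also gives $\Lambda_\Gamma\subset B$.

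For (3), let $\alpha\in S(f)$. It has the form \eqref{eq:bconv} for some maximal face $\gamma$, with $\beta^k=2b_k$ and $b_k\in\Lambda_\gamma+\Z_+^n\subset B$. As $\alpha\notin\gamma$, some $b_k$ lies outside $\Lambda_\gamma$ and so is not minimal in $B$. Define lattice points $c_1=\alpha-b_1$ and $c_k=2c_{k-1}-b_k$ for $2\le k\le N$. Then $c_N=b_{N+1}$, and $c_{k-1}$ is the midpoint of $b_k$ and $c_k$. So all $c_k$ lie in $B$, and $c_1$ leads to each of $b_2,\dots,b_{N+1}$. Hence $b_1$ or $c_1$ lies outside $C$, and $\alpha=b_1+c_1\in F$.
\end{proof}

\begin{example}
Theorem \ref{thm:main} also applies where $(**)$ fails. For
\[
 f=x^6+x^2y^2+y^6+\tfrac32(x^4y+xy^4)
\]
we have $C=\Lambda_\Gamma=\{(3,0),(1,1),(0,3)\}$. The only $H$ on this set with $q_H=f$ has determinant $-\frac18$. However $(3,3)=(1,1)+(2,2)\in F$, so the positive definite matrix $\big((3/4)^{|i-j|}\big)_{i,j}$ is a reduced Gram matrix.
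\end{example}

\subsection{Saturated Newton diagrams}

We now ask when no condition on the higher terms is needed. Call an even diagram $\Gamma$ \emph{saturated} if $F(\Lambda_\Gamma)=\Gamma^+$. In that case Lemma \ref{lem:key} gives
\begin{equation}\label{eq:sat}
 \R[[x]]_{\Gamma^+}\subset o(p_\Gamma).
\end{equation}

\begin{prop}\label{prop:sat}
An even diagram $\Gamma$ is saturated if and only if every polynomial with diagram $\Gamma$ satisfying $(**)$ lies in $\Sigma$. In that case $\Sigma$ contains every series $f$ with diagram $\Gamma$ such that $f_\Gamma=(q_H)_\Gamma$ for a positive definite $H$ indexed by $\Lambda_\Gamma$.
\end{prop}
\begin{proof}
If $\Gamma$ is saturated, then $f-q_H\in o(p_\Gamma)$ and $\epsilon p_\Gamma\preceq q_H$ for some $\epsilon>0$, so $f\in\Sigma$. Otherwise Lemma \ref{lem:med}(4) gives $\alpha\in\Gamma^+\setminus F(\Lambda_\Gamma)$. Then $p_\Gamma+tx^\alpha\notin\Sigma$ for some $t$, by Theorem \ref{thm:main}.
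\end{proof}

\begin{thm}\label{thm:dil}
Let $k$ be a positive integer. Then $k\Gamma$ is saturated for every even diagram $\Gamma\subset\R^n$ if and only if $k\ge n-1$.
\end{thm}

We need the following variant of the argument of \cite[Theorem 3.5]{PR}.

\begin{lemma}\label{lem:split}
Let $\gamma$ be a face of an even diagram. Let $\alpha\in\Z^n$ and $r\in\R_+^n$ satisfy $\alpha-r\in k\gamma$. If $k\ge n-1$, then $\alpha=a+b$ with $a\in\Lambda_{k\gamma}$ and $b-r\in\frac k2\gamma$. If $k\ge n$ and $\alpha-r\in\rint(k\gamma)$, we can arrange that $b-r\in\rint(\frac k2\gamma)$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, $\alpha-r=\sum_{i=1}^s\mu_iv_i$ with vertices $v_i$ of $\frac12\gamma$, where $s\le n$, $\mu_i>0$ and $\sum\mu_i=2k$. Since $\sum\lfloor\mu_i\rfloor\ge2k-n+1\ge k$, there are integers $0\le m_i\le\mu_i$ with sum $k$. Take $a=\sum m_iv_i$.

If $k\ge n$, then $\sum(\lceil\mu_i\rceil-1)\ge2k-n\ge k$, so we can take all $m_i<\mu_i$. Convex combinations of the same points with positive coefficients lie in the relative interior of the same face.
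\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dil}]
Let $k\ge n-1$, $A=\Lambda_{k\Gamma}$ and $L=\frac k2P\cap\Z^n$. For $b\in L\setminus A$, there are a face $\gamma$ and $0\ne r\in\R_+^n$ with $b-r\in\frac k2\gamma$. Lemma \ref{lem:split} gives $2b=a+b_1$ with $a\in A$ and $b_1-2r\in\frac k2\gamma$. In particular $b_1\in L\setminus A$, so $b_1\ne a$. Hence $L$ is $A$-mediated, and $B(A)=L$.

Repeating the step gives $b\to b_1\to b_2\to\cdots$ with $b_j-2^jr\in\frac k2\gamma$. This sequence is unbounded, so it leaves $\min B$, and $b\notin C$. By Lemma \ref{lem:split} again, $(k\Gamma)^+\subset A+(L\setminus A)\subset F(A)$. So $k\Gamma$ is saturated.

Now let $k\le n-2$ and $s=k+2$. Take the Sylvester numbers $d_1=2$, $d_{i+1}=d_1\cdots d_i+1$ for $i<s$, and put $d_i=1$ for $i>s$. They are pairwise coprime, and $\sum_{i\le s}1/d_i=1-1/D$ with $D=d_1\cdots d_s$. Let $\Gamma$ be the diagram of $\sum x_i^{2d_i}$, and put $w(a)=\sum a_i/d_i$. The point
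\[
 \alpha=(kd_1-1,\ d_2-1,\ \dots,\ d_n-1)
\]
has $w(\alpha)=2k+1/D$, so $\alpha\in(k\Gamma)^+$. If $\alpha\in F(\Lambda_{k\Gamma})$, then $\alpha=b+b'$ in $\Z_+^n$ with $w(b),w(b')\ge k$. Both weights lie in $\frac1D\Z$, so we may assume $w(b)=k$. Coprimality gives $d_i\mid b_i$ for all $i$. Since $b\le\alpha$, this forces $w(b)\le k-1$, a contradiction.
\end{proof}

For $k=1$, the last step is the familiar fact that the integral closure of the ideal $(x^2,y^3,z^7)$ is not normal.

\begin{example}
Let $u=x^8+y^{12}+z^{16}$. Each of the six points of $\Lambda_\Gamma$ other than the vertices is the midpoint of two others. So $p_\Gamma\in O(u)$ by Lemma \ref{lem:key}, and $(**)$ holds. Theorem \ref{thm:dil} with $k=2$ gives $u+h\in\Sigma$ for \emph{every} $h$ supported in $\Gamma^+$. Theorem \ref{thm:seki} does not cover $h=x^3y^4z^5$, because every point \eqref{eq:bconv} dominates one of $(4,0,0)$, $(0,6,0)$, $(0,0,8)$.
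\end{example}

\subsection{Conditions on individual faces}

Although $(*)$ is not sufficient, it leads to an exact criterion. We need only the following consequence of $(*)$:
\begin{center}
$(*')$\quad there is $\epsilon>0$ with $\epsilon x^\beta\preceq f_\gamma$ for all faces $\gamma$ of $\Gamma$ and all vertices $\beta$ of $\gamma$.
\end{center}

\begin{thm}\label{thm:det}
Let $0\ne f\in\m$ have an even diagram $\Gamma$ and satisfy $(*')$. Put $W=((n+1)\Gamma)^+$. Then $f\in\Sigma$ if and only if $f\in\Sigma+\R[[x]]_W$.
\end{thm}

If $\Gamma$ meets all coordinate axes, then $Z=\Z_+^n\setminus W$ is finite. The criterion then says that $f_Z=(q_H)_Z$ for a positive semidefinite $H$ indexed by $Z$. This is one semidefinite program, whose size depends only on $\Gamma$. For isolated complex singularities that are nondegenerate in the sense of \cite{K}, bounds of this kind also follow from finite determinacy. Condition $(*')$ allows nonisolated complex singularities, as in $(x^2+y^2+z^2)^2$, and nonisolated real zeros.

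\begin{proof}
Suppose that $g=f+h\in\Sigma$ with $\supp h\subset W$. Since $W\subset\Gamma^+$, we have $\supp g\subset P$ and $g_\gamma=f_\gamma$ for all faces. Put $k=n+1$, $u=p_{k\Gamma}$ and $U=u+g$. By Theorem \ref{thm:dil} and \eqref{eq:sat},
\[
 \R[[x]]_W\subset o(u)\subset o(U).
\]
We claim that $x^{2b}\in o(U)$ for every face $\gamma$ and every lattice point $b\in\rint(\frac k2\gamma)$. We use descending induction on $\dim\gamma$.

Write $b=\sum_{i=1}^s\lambda_iv_i$ with vertices $v_i$ of $\frac12\gamma$, where $s\le n$, $\lambda_i>0$ and $\sum\lambda_i=k$. As $k>s$, we may assume $\lambda_1>1$. Then $c=b-v_1$ is a nonzero lattice point of $\rint(\frac{k-1}2\gamma)$. By $(*')$,
\[
 0\preceq\epsilon x^{2b}\preceq x^{2c}g_\gamma=x^{2c}g-x^{2c}(g-g_\gamma).
\]
The first term on the right lies in $\m\,O(U)\subset o(U)$. The exponents of the second are points $2c+\alpha\in kP$ with $\alpha\in P\setminus\gamma$. Its part supported in $W$ lies in $o(U)$.

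Each of the finitely many remaining exponents lies in $\rint(k\gamma')$ for a face $\gamma'$ of $\Gamma$. This face contains both $2c/(k-1)$ and $\alpha$, so $\gamma'\supsetneq\gamma$. (For maximal $\gamma$ there are therefore no such exponents.) Lemma \ref{lem:split} gives $2c+\alpha=a+b'$ with $a\in\Lambda_{k\Gamma}$ and $b'\in\rint(\frac k2\gamma')$. Here $x^{2a}\in O(U)$, and $x^{2b'}\in o(U)$ by induction. So $x^{2c+\alpha}\in o(U)$ by Lemma \ref{lem:order}, and the claim follows.

Summing over $b$, we get $u\preceq\frac12(u+g)$, that is, $u\preceq g$. Since $h\preceq u$, we conclude that $f=(g-u)+(u-h)\in\Sigma$. The converse is trivial.
\end{proof}

The factor $n+1$ cannot be replaced by $o(n)$. We do not determine the best constant.

\begin{thm}\label{thm:lower}
There is $\kappa>0$ with the following property. For all large $n$, there are an integer $j\ge\kappa n$ and a polynomial $f\notin\Sigma$ satisfying $(*')$, whose diagram $\Gamma$ is even and meets all coordinate axes, such that $f\in\Sigma+\R[[x]]_{(j\Gamma)^+}$.
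\end{thm}
\begin{proof}
Consider variables $y_i,\bar y_i$ for $1\le i\le N$. An \emph{assignment} selects one of $y_i,\bar y_i$ for each $i$. The theorem of Grigoriev \cite{Gr} and Schoenebeck \cite{Sco} gives $c>0$ and, for all large $N$, a set $\mathcal M$ of cubic monomials in these variables with two properties.
\begin{itemize}
\item Every assignment selects all three factors of some $\mu\in\mathcal M$.
\item There is a linear functional $L$ on the polynomials in $y$ of degree at most $cN$, with $L(1)=1$, which is nonnegative on squares. After the substitution $\bar y_i=1-y_i$, it vanishes on all $(y_i\bar y_i)^2$ and on all $\mu^2$ with $\mu\in\mathcal M$.
\end{itemize}
(The monomials are the indicators of the violating patterns of an unsatisfiable system of parity equations, each in three variables.)

Take $N=\lfloor n/2\rfloor-1$ and $k=\lfloor cN/16\rfloor\ge2$. Name the variables $x_1,\dots,x_n$ as $y_i,\bar y_i,z,t$, with one spare variable if $n$ is odd. Let $\Phi$ consist of the polynomials
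\[
 \mu\in\mathcal M,\qquad zy_i\bar y_i,\qquad tz^2(y_i+\bar y_i-z),\qquad x_1^{4k+1},\dots,x_n^{4k+1}.
\]
Put $g=\sum_{\phi\in\Phi}\phi^2$ and $f=g-(tz^3)^{2k}$. The diagram $\Gamma$ of $g$ is even and meets all axes. The exponent of $(tz^3)^{2k}$ lies in $kP$, hence in $((k-1)\Gamma)^+\subset\Gamma^+$. So $f$ has diagram $\Gamma$ and $f_\gamma=\sum\phi_{\frac12\gamma}^2$. We take $j=k-1$.

To prove $(*')$, fix a face $\gamma$. By the Cauchy--Schwarz inequality, it suffices to show that each monomial occurring in some $\phi_{\frac12\gamma}$ is a linear combination of the $\phi_{\frac12\gamma}$. Choose positive weights defining $\gamma$. Call a monomial occurring in $\Phi$ \emph{lowest} if it has least weight among these. If $tz^2y_i$ and $tz^2\bar y_i$ were both lowest, then $\bar y_i$ would weigh at most as much as $z$. Then $zy_i\bar y_i$ would weigh less than $tz^2y_i$, which is impossible. So at most one of the two is lowest.

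If $tz^3$ is not lowest, every nonzero $\phi_{\frac12\gamma}$ is a monomial, and we are done. Let $tz^3$ be lowest. Suppose that for each $i$ one of $tz^2y_i$, $tz^2\bar y_i$ is lowest too. This defines an assignment whose selected variables all have the weight of $z$. Then some $\mu\in\mathcal M$ has the weight of $z^3$, which is impossible. Hence some $\phi_{\frac12\gamma}$ equals $-tz^3$. Every other one contains at most one further monomial, so $(*')$ follows.

Finally, suppose $f=\sum g_i^2$, and let $\tilde g_i$ be the truncation of $g_i$ to degree at most $8k$. In $\sum\tilde g_i^2$ substitute $s$ for $z$ and $t$, $sy_i$ for $y_i$, $s(1-y_i)$ for $\bar y_i$, and $0$ for the spare variable. As $16k\le cN$, we may apply $L$. The result is a polynomial in $s$ which is nonnegative on $\R$. It is congruent to $-s^{8k}$ modulo $s^{8k+1}$, a contradiction.
\end{proof}

We next determine when $(*)$ is sufficient by itself.

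\begin{thm}\label{thm:faces}
Let $\Gamma$ be an even diagram. Every polynomial with diagram $\Gamma$ satisfying $(*)$ lies in $\Sigma$ if and only if the following hold.
\begin{enumerate}
\item $\Gamma$ is saturated.
\item The maximal faces are the nodes of a tree in which, for each $a\in\Lambda_\Gamma$, the faces containing $2a$ form a subtree.
\item If $\gamma\ne\gamma'$ are maximal faces and $a+b=c+d$ with $a,b,c,d\in\Lambda_{\gamma\cap\gamma'}$, then $\{a,b\}=\{c,d\}$.
\end{enumerate}
\end{thm}

Call a subset of $\Lambda_\Gamma$ \emph{facial} if it lies in $\Lambda_\gamma$ for some face $\gamma$. Let $\mathcal G$ be the graph of facial pairs. By the clique tree characterization of chordal graphs \cite{Ga} and the Helly property of subtrees, (2) holds if and only if $\mathcal G$ is chordal and all its cliques are facial. We also use the completion theorem of \cite{GJSW}: a partial symmetric matrix with chordal pattern has a positive definite completion if all its fully specified principal submatrices are positive definite.

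\begin{proof}
Assume (1)--(3), and write $f_\gamma=q_{H_\gamma}$ with $H_\gamma$ positive definite. By \eqref{eq:face}, the restrictions of $H_\gamma$ and $H_{\gamma'}$ to $\Lambda_{\gamma\cap\gamma'}$ both represent $f_{\gamma\cap\gamma'}$. By (3), they agree. By (2), the $H_\gamma$ have a common positive definite completion $H$. Then $(q_H)_\Gamma=f_\Gamma$, and Proposition \ref{prop:sat} applies.

Conversely, suppose that $(*)$ is sufficient. Proposition \ref{prop:sat} gives (1). Let $q\in\R[x]_\Gamma$ have $q_\gamma\in\sum\R[x]^2$ for every face. For $\epsilon>0$, the polynomial $q+\epsilon p_\Gamma$ has diagram $\Gamma$ and satisfies $(*)$, so it lies in $\Sigma$. Hence it equals $(q_H)_\Gamma$ for a positive semidefinite $H$ indexed by $\Lambda_\Gamma$. By Lemma \ref{lem:proper}, the same holds for $q$. Thus there are Euclidean vectors $\xi_a$ with
\begin{equation}\label{eq:vec}
 q_\gamma=\Big\|\sum_{a\in\Lambda_\gamma}\xi_ax^a\Big\|^2\quad\text{for every face }\gamma .
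\end{equation}
Only points in half the Newton polytope of $q_\gamma$ contribute to this sum. We apply \eqref{eq:vec} to three choices of $q$.

\emph{Step 1: cycles.} Suppose that $a_1,\dots,a_s$ is a chordless cycle of $\mathcal G$ with $s\ge4$, or a nonfacial triangle. Put $a_{s+1}=a_1$. Let $l_i$ be the lattice length of $[a_i,a_{i+1}]$, and set
\[
 z_i=x^{(a_{i+1}-a_i)/l_i},\qquad g_i=x^{a_i}(1+z_i)^{l_i-1}(1+\sigma_iz_i),
\]
where $\sigma_s=-1$ and the other $\sigma_i$ are $1$. Let $q=\sum g_i^2-\sum x^{2a_i}$. Each $q_\gamma$ is $0$, some $x^{2a_i}$ or some $g_i^2$, and every $g_i^2$ occurs.

When $q_\gamma=g_i^2$, each component of the vector in \eqref{eq:vec} is $x^{a_i}$ times a polynomial of degree at most $l_i$ in $z_i$. The polynomial defining $g_i$ has only real roots, so each component is a constant multiple of $g_i$. Hence $\xi_{a_{i+1}}=\sigma_i\xi_{a_i}\ne0$ for all $i$, a contradiction. So $\mathcal G$ is chordal and its triangles are facial.

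\emph{Step 2: cliques.} Suppose that $\{a_1,\dots,a_s\}$ is a nonfacial clique of least size. Then $s\ge4$. For each $i$, some $\Lambda_\gamma$ contains all these points except $a_i$, so they are affinely independent. No open segment $(a_i,a_j)$ contains a lattice point, since replacing $a_i,a_j$ by that point would give a smaller nonfacial clique. Let
\[
 q=(s-1)\sum x^{2a_i}-\Big(\sum x^{a_i}\Big)^2 .
\]
Each $q_\gamma$ involves at most $s-1$ of the points, so it is a sum of squares. Comparing coefficients in \eqref{eq:vec} gives $\|\xi_{a_i}\|^2=s-2$ and $\xi_{a_i}\cdot\xi_{a_j}=-1$ for $i\ne j$. Then $\|\sum\xi_{a_i}\|^2=-s$, which is absurd. This proves (2).

\emph{Step 3: intersections.} Suppose that (3) fails. By the subtree property, we may take $\gamma,\gamma'$ adjacent in the tree. The pairs $\{a,b\}$ and $\{c,d\}$ are disjoint, and $T=\conv\{a,b,c,d\}$ is centrally symmetric. So we may assume that $a,b$ are distinct vertices of $T$.

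Let $\ell$ be an affine function which is nonnegative on $\frac12P$ and vanishes there exactly on $\frac12(\gamma\cap\gamma')$. Choose $e\in\Lambda_\gamma\setminus\Lambda_{\gamma'}$ and $e'\in\Lambda_{\gamma'}\setminus\Lambda_\gamma$, each minimizing $\ell$. Then $e$ is the only lattice point of $\conv(T\cup\{e\})$ outside $T$, and likewise for $e'$. The pair $\{e,e'\}$ is not facial, because the two subtrees lie on different sides of the edge $\gamma\gamma'$. Let
\[
 q=x^{2a}+x^{2b}+x^{2c}+x^{2d}+x^{2e}+x^{2e'}+2x^e(x^a+x^b)+2x^{e'}(x^a-x^b).
\]
Then
\begin{align*}
 q_\gamma&=(x^e+x^a+x^b)^2+(x^c-x^d)^2,\\
 q_{\gamma'}&=(x^{e'}+x^a-x^b)^2+(x^c+x^d)^2 .
\end{align*}
For every face $\eta$, the polynomial $q_\eta$ is $(q_\gamma)_\eta$ or $(q_{\gamma'})_\eta$, hence a sum of squares. Comparing coefficients in \eqref{eq:vec}, we find that $\xi_a,\xi_b,\xi_e,\xi_{e'}$ are unit vectors with
\[
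 \xi_e\cdot\xi_a=\xi_e\cdot\xi_b=\xi_{e'}\cdot\xi_a=1,\qquad \xi_{e'}\cdot\xi_b=-1 .
\]
So $\xi_a=\xi_b$ and $\xi_a=-\xi_b$, a contradiction.
\end{proof}

\section{Constrained case}

Our criteria hold for power series, so the change of coordinates used in \cite{Mar,N} carries them over to (POP). Let $0$ be a feasible point with $f(0)=0$, and let $I=\{i\mid g_i(0)=0\}$. Assume that the vectors $\nabla g_i(0)$ $(i\in I)$ and $\nabla h_j(0)$ are linearly independent, and that
\[
 \nabla f(0)=\sum_{i\in I}\lambda_i\nabla g_i(0)+\sum_j\mu_j\nabla h_j(0),\qquad\lambda_i>0 .
\]
Complete the $g_i$ $(i\in I)$ and the $h_j$ to a system of formal coordinates by adding variables $t$. Let $r\in\R[[t]]$ be obtained from $f$ by setting these $g_i$ and $h_j$ to zero. Put $\widetilde M=\Sigma+\sum_ig_i\Sigma+\sum_jh_j\R[[x]]$.

\begin{cor}
For $f\in\widetilde M$, it is necessary that $r$ have a positive semidefinite reduced Gram matrix, and sufficient that it have a positive definite one. If $r$ has an even diagram and satisfies $(*')$, then $f\in\widetilde M$ if and only if $r$ satisfies the criterion of Theorem \ref{thm:det}.
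\end{cor}
\begin{proof}
By Theorems \ref{thm:nec}, \ref{thm:main} and \ref{thm:det}, it suffices to show that $f\in\widetilde M$ if and only if $r\in\sum\R[[t]]^2$. Write $f=r+\sum_{i\in I}a_ig_i+\sum_jb_jh_j$. The linear terms give $a_i(0)=\lambda_i>0$, so each $a_i$ is a square. This proves one direction. For the other, set the active $g_i$ and the $h_j$ to zero in a representation of $f$. The inactive $g_i$ have positive constant terms and become squares.
\end{proof}

\end{document}
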